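# MINIMAX ESTIMATION OF THE DERIVATIVES AND THE MODE OF A DENSITY FROM A UNIFORMLY MIXING SEQUENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the loss of accuracy that uniform mixing forces on every estimate of the derivatives or the mode of a density. The density is compactly supported and lies in a Hölder ball of order $s$. The uniform mixing coefficients are bounded by an arbitrary sequence $\varphi_m\downarrow0$. The coefficients of absolute regularity are bounded by a nonincreasing sequence $\beta_m\le\varphi_m$ that is regularly varying in $\log m$. No joint densities are assumed.

The minimax risk for the $r$-th derivative at a point, $r<s$, is

$$(e^{\Lambda_n}/n)^{(s-r)/(2s+1)},$$

where $\Lambda_n$ lies, up to bounded terms, between two positive multiples of $\beta_n\sqrt{\log n}$. For $s>2$ the same holds for a nondegenerate mode, with $r=1$. Hence the rate for independent data is attainable if and only if $\beta_n=O((\log n)^{-1/2})$. If $\beta_m=o(\varphi_m)$ and $\beta_n\sqrt{\log n}\to\infty$, then $\Lambda_n\sim\kappa\beta_n\sqrt{\log n}$ with an explicit constant $\kappa$.

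AMS Subject Classification: 62G05, 62C20, 60G10

Keywords: Uniform Mixing, Absolute Regularity, Minimax Risk, Kernel Estimates, Derivatives, Mode.

## 1. Introduction

Kernel estimates of the mode and of the derivatives of a density go back to Parzen (1962) and Bhattacharya (1967). For independent observations and smoothness $s$, the best rate for the $r$-th derivative is $n^{-(s-r)/(2s+1)}$ (Stone, 1980). The best rate for the mode is that of the first derivative (Has'minskii, 1979; Tsybakov, 1990).

Abdulal (1986) studied these estimates under uniform mixing. He obtained consistency and asymptotic normality, the latter under $\sum\varphi(m)^{1/2}<\infty$ and conditions on the joint densities. Other sufficient conditions for behaviour as in the independent case are given by Bradley (1983), Peligrad (1992), Viennet (1997) and Zhao and Lin (2013).

The standard tool for slow mixing is the variance bound for $\rho$-mixing sequences (Ibragimov, 1975; see also Bradley, 2007, and Matsui, 2026). Under uniform mixing it preserves the independent rate when $\sum\varphi(2^k)^{1/2}<\infty$. For $\varphi(m)=(\log m)^{-p}$ this means $p>2$. Such results do not say what the best estimate achieves when their conditions fail. Ragache and Wintenberger (2006) raise the minimax question for other forms of weak dependence.

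In this paper we answer it for uniformly mixing sequences, under the smoothness and regular variation conditions stated in the abstract.

- Uniform mixing at any fixed rate, however slow, is enough. The loss is then governed by the bound $\beta_m$ on the smaller coefficients of absolute regularity. It amounts to dividing the sample size by $e^{\Lambda_n}$, with $\Lambda_n$ of order $\beta_n\sqrt{\log n}$ up to bounded terms.
- Taking $\beta_m=\varphi_m$ gives the class defined by uniform mixing alone. For $\varphi_m\asymp(\log m)^{-p}$, the independent rate is attainable exactly when $p\ge1/2$.
- When $\beta_m=o(\varphi_m)$ we also find the exact constant in $\Lambda_n$. When the two sequences have the same order, we determine $\Lambda_n$ only up to a constant factor.

The upper bound rests on Lemma 3, which bounds the growth of the variance over many time scales at once by a single coefficient $\beta_m$. Its form is suggested by the Ibragimov–Solev description of absolutely regular Gaussian processes (Ibragimov and Rozanov, 1978). Lemma 1 is the Ottaviani–Hoffmann-Jørgensen argument, adapted to uniform mixing as in Peligrad (1985). The lower bound uses a hierarchical process; multiscale examples of a related kind are familiar from Bradley (2007).

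## 2. Estimation of $f^{(r)}(x)$

Let $\{X_j,\ j\in\mathbb Z\}$ be stationary with marginal density $f$. Put

$$\varphi(m)=\sup|P(B\mid A)-P(B)|,$$

the supremum being over $A\in\sigma(X_j,j\le0)$ with $P(A)>0$ and $B\in\sigma(X_j,j\ge m)$. Let $\beta(m)$ be the total variation distance (supremum over events) between the joint law of $(X_j)_{j\le0}$, $(X_j)_{j\ge m}$ and the product of their laws. Then $\beta(m)\le\varphi(m)$.

If $U$ and $V$ are measurable with respect to these two $\sigma$-fields, then

$$|\mathrm{Cov}(U,V)|\le2\varphi(m)^{1/2}\|U\|_2\|V\|_2,\qquad|\mathrm{Cov}(U,V)|\le2\beta(m)^{1/2}\|U\|_4\|V\|_4.\tag1$$

The first inequality is in Billingsley (1968), p. 170. The second is the Cauchy–Schwarz inequality applied to the difference of the two laws.

We assume the following conditions throughout.

(i) The sequences $\varphi_m$ and $\beta_m$ are nonincreasing, $0<\beta_m\le\varphi_m$, and $\varphi_m\to0$.

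(ii) $\beta_m$ is a regularly varying function of $\log m$, of index $-p$, where $p\ge0$.

(iii) $s>0$, and $\mathcal F$ is the class of densities on $\mathbb R$ that vanish outside $[-1,1]$ and have Hölder norm of order $s$ at most $L$. The norm is the maximum of the supremum norms of the derivatives of orders less than $s$ and the Hölder constant of the highest of them. The number $L$ exceeds the norm of the density $f_0(x)\propto\exp\{-1/(1-x^2)\}1_{\{|x|<1\}}$.

Let $\mathcal P$ be the class of stationary sequences with $f\in\mathcal F$, $\varphi(m)\le\varphi_m$ and $\beta(m)\le\beta_m$ for all $m\ge1$. By (ii) and the uniform convergence theorem (Bingham, Goldie and Teugels, 1987, Theorem 1.5.2),

$$\beta_{\lfloor n^t\rfloor}/\beta_n\to t^{-p}\quad\text{uniformly on compact subsets of }(0,\infty).\tag2$$

We write $N=\log n$ and $\tau=1/(2s+1)$. Put $t_*=\max\{\tau,2p/(1+2p)\}$ and

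$$y_0(t)=\begin{cases}\sqrt{2p}\;t^{-p-1/2},&\tau\le t<t_*,\\ t_*^{-p}(1-t_*)^{-1/2},&t_*\le t\le1,\end{cases}\qquad J=\int_\tau^1y_0,\qquad\kappa=\sqrt{8\pi}\,J.\tag3$$

The number $J$ is the maximum of $\int_\tau^1y$ over the functions $y\ge0$ satisfying

$$\int_t^1y^2\le t^{-2p},\qquad\tau\le t\le1.\tag4$$

Indeed, $y_0$ satisfies (4), with equality on $[\tau,t_*]$. The function $1/y_0$ is continuous, nondecreasing, and constant after $t_*$. Integration by parts therefore gives $\int y^2/y_0\le\int y_0$ for every $y$ satisfying (4), and Cauchy–Schwarz gives $\int y\le J$.

Fix $m_0$ with $\varphi_{m_0}\le1/32$. Constants and $o(\cdot)$ terms below are uniform over $\mathcal P$.

**Lemma 1.** Let $\zeta_j$ be a function of $X_j$ with $|\zeta_j|\le3$, for $1\le j\le k$. Assume that every sum of consecutive $\zeta_j$ exceeds $A$ in absolute value with probability at most $1/16$. Then $\|\sum\zeta_j\|_q\le C_q(A+1)$ for every $q\ge1$.

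*Proof.* Let $Z_i$ be the partial sums and $\mathcal G_i=\sigma(X_j,j\le i)$. Dropping $m_0$ terms gives

$$P(|Z_k-Z_i|>A+3m_0\mid\mathcal G_i)\le1/8.$$

Apply this at time $i$, and again at the first $l>i$ for which $|Z_l-Z_i|>2A+6m_0$. It follows that such an $l\le k$ exists with conditional probability at most $1/7$, given $\mathcal G_i$. By iteration,

$$P\{\max_l|Z_l|>h(2A+6m_0+3)\}\le7^{-h},\qquad h=1,2,\dots\qquad∎$$

In Lemmas 2–4, $a=a(n)$ satisfies $\log(1/a)/N\to\tau$, and $g$ is any measurable function with

$$|g|\le1,\qquad P\{g(X_0)\ne0\}\le a.\tag5$$

Adjoin to $X_j$ independent fair signs $\epsilon_j$. This does not change the mixing coefficients, and Lemma 1 still applies. Put

$$\xi_j=g(X_j)-Eg(X_j)+\sqrt a\,\epsilon_j,\qquad S_k=\xi_1+\dots+\xi_k,\qquad c_j=E\xi_0\xi_j.$$

For $t>0$ and $z=\tanh(t/2)$ define

$$A_t=\sum_{j\ge0}z^j\xi_{-j},\qquad B_t=\sum_{j\ge0}z^j\xi_{j+1},\qquad W(t)=\sum_{j\in\mathbb Z}c_jz^{|j|},\qquad v=\log W.$$

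Both $A_t$ and $B_t$ have variance $\sigma_t^2=W(t)\cosh^2(t/2)$. The added signs ensure that $W\ge a$, so $\sigma_t^2\ge ae^t/4$. Write $\bar A_t=A_t/\sigma_t$ and $\bar B_t=B_t/\sigma_t$. Let $T$ be the shift, and put $t_0=\log(1/a)$ and $\ell=(\log N)^2$.

**Lemma 2.** For large $n$ the following hold.

(a) $v'(t)=E\bar A_t\bar B_t$, and

$$E\bar A_t\bar A_u=E\bar B_t\bar B_u=\frac{\cosh\{(v(t)-v(u))/2\}}{\cosh\{(t-u)/2\}}.$$

(b) $\|\bar A_t\|_q+\|\bar B_t\|_q\le C_q$ for $t\ge t_0$, and $\|S_n\|_q^2\le C_q\,na\,e^{v(N)-v(t_0)}$.

(c) $|v'(t)|\le C\beta_n^{1/2}+Ce^{-(t-t_0)/2}$ for $t\ge t_0$.

(d) Let $t_0+\ell\le u\le t$ and $k\le e^u$. Deleting the first $k$ terms of $\bar B_t$, or applying $T^k$ to $\bar A_t$ or $\bar B_t$, causes a change of at most $Ce^{-(t-u)/4}$ in $L^2$.

*Proof.* (a) With $z'=\tanh(u/2)$, summing the series gives

$$EA_tB_t=\frac12\frac{dW}{dz},\qquad EA_tA_u=EB_tB_u=\frac{W(t)+W(u)}{2(1-zz')}.$$

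Now use $dz/dt=(1-z^2)/2$ and $1-zz'=\cosh\frac{t-u}2\big/\big(\cosh\frac t2\cosh\frac u2\big)$.

(b) For $k\le1/(16a)$, Lemma 1 applies to $g(X_1),\dots,g(X_k)$ with $A=0$. Hence

$$\|S_k\|_2\le C(1+ka)\quad\text{for all }k.\tag6$$

Since $B_t=(1-z)\sum_{k\ge1}z^{k-1}S_k$ and $1-z=2/(e^t+1)$, we get $\sigma_{t_0}\le C$. Thus $W(t_0)\le Ca$.

A sum of consecutive terms of $B_t$ has the form $z^iB_t\circ T^i-z^kB_t\circ T^k$, so its $L^2$ norm is at most $2\sigma_t$. The same holds for $A_t$. As $\sigma_t\ge1/2$ for $t\ge t_0$, Lemma 1 gives the first assertion.

Next, $S_k=B_t-B_t\circ T^k+(1-z)\sum_{j=1}^kB_t\circ T^j$. Therefore

$$\|S_k\|_2\le4\sigma_t\quad\text{for }k\le e^t.\tag7$$

Lemma 1 gives $\|S_n\|_q^2\le C_q\sigma_N^2\le C_qnW(N)$, and the second assertion follows.

(c) By summation by parts, the sum of the first $k$ terms of $A_t$ or $B_t$ has $L^2$ norm at most $\max_{i\le k}\|S_i\|_2$. Delete $k=\lceil1/a\rceil$ terms of $B_t$. By (6) this changes $\bar B_t$ by at most $C/\sigma_t\le Ce^{-(t-t_0)/2}$. Now apply (a), (b), the second inequality in (1), and (2).

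(d) By (c), $(\log\sigma_t^2)'=v'(t)+\tanh(t/2)\ge1/2$ for $t\ge t_0+\ell$. By (7), the first $k$ terms of $A_t$ or $B_t$ therefore have norm at most $4\sigma_u\le4\sigma_te^{-(t-u)/4}$. For the shifts, note also that $1-z^k\le2e^{u-t}$. ∎

The next lemma is the main step towards the upper bound.

**Lemma 3.** Fix $\varepsilon>0$ and $C_1$. Let $u\ge t_0+\ell$, and let $d$ be a function that vanishes outside $[u+\ell,N]$ and satisfies $\int d^2\le1$ and $|d|\le C_1N^{-1/2}$. Then for large $n$, uniformly in $u$, $d$ and $g$,

$$\int d(t)v'(t)\,dt\le(\sqrt{8\pi}+\varepsilon)\big(\beta_{\lfloor e^u\rfloor}+N^{-1/2}\big).$$

*Proof.* Write $\beta=\beta_{\lfloor e^u\rfloor}$ and $b=\beta+N^{-1/2}$, so that $b\to0$. Call a quantity *negligible* if it is smaller than every power of $1/N$. In particular $e^{-c\ell}$ is negligible for each $c>0$.

Consider the periodic set made of intervals of length $\ell^2$ separated by gaps of length $\ell$. The average of the indicators of its translates is the constant $\ell/(\ell+1)$. We may therefore assume that $d$ vanishes off one translate. Let $I_1<I_2<\cdots$ be its intervals, intersected with $[u+\ell,N]$, and put

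$$Q_i=\frac1{2+\varepsilon}\int_{I_i}d(t)\bar A_t\bar B_t\,dt,\qquad Q=\sum_iQ_i.$$

Let $P^*$ be the law under which the $B_t$ are computed from an independent copy of the sequence. Under both $P$ and $P^*$ we have $\|Q_i\|_q\le C_q\delta$, where $\delta=\ell^2N^{-1/2}$. By Lemma 2(a),

$$\mu:=EQ=\frac1{2+\varepsilon}\int d\,v',\qquad E^*Q_i=0.$$

By Lemma 2(c), $\eta=\sup_{t\ge t_0+\ell}|v'(t)|$ tends to $0$. Hence, for large $n$,

$$V^*:=\sum_i\mathrm{Var}^*Q_i\le\frac1{(2+\varepsilon)^2}\int_{\mathbb R}\frac{\cosh^2(\eta x/2)}{\cosh^2(x/2)}\,dx\le1,\tag8$$

because the integral tends to $4$.

Let $\chi,\chi_i$ be the characteristic functions of $Q,Q_i$ under $P$, and $\chi^*,\chi_i^*$ those under $P^*$. Their argument $\omega$ ranges over a fixed interval $[0,\Omega]$.

*Step 1: the two laws are close.* Delete the first $\lfloor e^u\rfloor$ terms of every $B_t$. By Lemma 2(d), this changes $Q$ and the $Q_i$ negligibly in $L^1$ under either law, and hence in every $L^q$ by interpolation. The modified variables depend only on coordinates on which $P$ and $P^*$ are within $\beta$ in total variation. So for each fixed bounded Lipschitz $\psi$,

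$$|E\psi(Q)-E^*\psi(Q)|\le2\beta\sup|\psi|+o(b).\tag9$$

In the same way $|\chi-\chi^*|\le Cb$. By Cauchy–Schwarz as in (1), the derivatives satisfy

$$|\chi_i^{(j)}-\chi_i^{*(j)}|\le C\delta^jb^{1/2},\qquad0\le j\le3.\tag{10}$$

*Step 2: the $Q_i$ are almost independent.* Put

$$F=\exp\{\mathrm i\omega(Q_1+\dots+Q_{i-1})\},\qquad G=\exp\{\mathrm i\omega Q_i\}.$$

Let $w$ be the right end of $I_{i-1}$ and $k_1=\lceil e^{w+\ell/4}\rceil$. Let $k_2=2^hk_1$ be the largest number of this form not exceeding $e^{w+\ell/2}$. By Lemma 2(d), $\|G\circ T^j-G\|_1$ is negligible for $j\le k_2$.

Cutting the series for $A_t$ and $B_t$ after $k_1$ terms changes $F$ negligibly in $L^1$, since $z^{k_1}\le\exp(-e^{\ell/4})$ for $t\le w$. Call the result $F'$. It depends only on the coordinates in $[-k_1,k_1]$. By stationarity,

$$EFG=E\Big[G\cdot\frac1{k_2}\sum_{j<k_2}F'\circ T^j\Big]+\text{negligible}.$$

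Let $s_k$ be the $L^2$ norm of the centred sum of $k$ consecutive shifts of $\mathrm{Re}\,F'$. Insert a gap of $2k_1+m_0$ places between the two halves of a sum of $2k$ terms. By (1), the halves then have correlation at most $1/2$. Thus

$$s_{2k}\le\sqrt3\,s_k+Ck_1,\qquad\text{and so}\qquad s_{k_2}/k_2\le C(\sqrt3/2)^h.$$

This is negligible, and the same holds for $\mathrm{Im}\,F'$. Therefore $EFG-EF\,EG$ is negligible.

The argument applies also under $P^*$, because a pair of independent copies is stationary and has $\varphi(m_0)\le1/16$. There are at most $N$ intervals. Hence $\chi-\prod\chi_i$ and $\chi^*-\prod\chi_i^*$ are negligible.

*Step 3: comparison with a normal shift.* Expand $\log\chi_i$ and $\log\chi_i^*$ to second order. Their third derivatives are $O(\delta^3)$, and by (10) they differ by $O(\delta^3b^{1/2})$. We have $N\delta^3\to0$, and $N\delta^3b^{1/2}=o(b)$ because $b\ge N^{-1/2}$. With $V=\sum\mathrm{Var}\,Q_i$, this gives

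$$\prod\chi_i^*=e^{-\omega^2V^*/2}(1+o(1)),\qquad\prod\frac{\chi_i}{\chi_i^*}=\exp\Big\{\mathrm i\omega\mu-\frac{\omega^2}2(V-V^*)+o(b)\Big\}.$$

By Steps 1 and 2 and (8), the last expression is $1+O(b)$ on $[0,\Omega]$. Its exponent is continuous and vanishes at $0$, so the exponent is $O(b)$. Consequently

$$\mathrm{Im}(\chi-\chi^*)(\omega)=\omega\mu e^{-\omega^2V^*/2}+o(b).\tag{11}$$

Take for $\psi$ a Fejér mean of $\mathrm{sign}(\sin\omega_0x)$:

$$\psi(x)=\sum_{j\text{ odd},\,j<k}\frac4{\pi j}\Big(1-\frac jk\Big)\sin(j\omega_0x),\qquad|\psi|\le1.$$

If $\mu>0$, then (8), (9) and (11) give

$$\mu\sum_{j\text{ odd},\,j<k}\frac{4\omega_0}\pi\Big(1-\frac jk\Big)e^{-j^2\omega_0^2/2}\le2\beta+o(b).$$

For small $\omega_0$ and large $k$, the sum is as close as we wish to $\frac2\pi\int_0^\infty e^{-\omega^2/2}d\omega=\sqrt{2/\pi}$. Hence $\mu\le(\sqrt{2\pi}+\varepsilon)b$ for large $n$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

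**Lemma 4.** For every $\kappa'>\kappa$ and $q\ge2$ there is a constant $C$ such that, for large $n$ and all $g$ satisfying (5),

$$\Big\|\sum_{j=1}^n\{g(X_j)-Eg(X_j)\}\Big\|_q^2\le C\,na\exp(\kappa'\beta_n\sqrt N).$$

*Proof.* By Jensen's inequality and Lemma 2(b), it suffices to bound $v(N)-v(t_0)$. By Lemma 2(c),

$$v(t_0+2\ell)-v(t_0)\le C+C\ell\beta_n^{1/2}=C+o(\beta_n\sqrt N+1).$$

Split $[t_0+2\ell,N]$ into a fixed large number of equal pieces. On each piece let $x(t)$ be the positive part of the mean of $v'$ over that piece, and put $x=0$ elsewhere. If $t'$ is the left end of a piece, apply Lemma 3 with $u=t'-\ell$ and $d$ proportional to $x1_{[t',N]}$. This gives

$$\Big(\int_{t'}^Nx^2\Big)^{1/2}\le(\sqrt{8\pi}+\varepsilon)\big(\beta_{\lfloor e^{t'-\ell}\rfloor}+N^{-1/2}\big).$$

By (2), if there are enough pieces and $n$ is large, the bounded function

$$y(t)=\frac{\sqrt N\,x(Nt)}{(\sqrt{8\pi}+2\varepsilon)(\beta_n+N^{-1/2})}$$

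satisfies (4). The part of its support to the left of $\tau$ has length $o(1)$. Therefore

$$v(N)-v(t_0+2\ell)\le\int x\le(\sqrt{8\pi}+2\varepsilon)(J+o(1))(\beta_n\sqrt N+1).$$

Choosing $\varepsilon$ small completes the proof. ∎

Let $K$ be infinitely differentiable and vanish outside $[-1,1]$, with $\int K=1$ and $\int x^jK(x)\,dx=0$ for $1\le j\le s$. The kernel estimates are

$$f_n^{(r)}(x)=\frac1{na_n^{r+1}}\sum_{j=1}^nK^{(r)}\Big(\frac{x-X_j}{a_n}\Big).$$

For a given $\kappa'>0$ put

$$a_n=\big\{n^{-1}\exp(\kappa'\beta_n\sqrt{\log n})\big\}^{1/(2s+1)}.\tag{12}$$

**Theorem 1.** Assume (i)–(iii), and let $0\le r<s$ be an integer. For every $\kappa'>\kappa$ and $q\ge1$ there is a constant $C$ such that, for large $n$,

$$\sup_{\mathcal P}\sup_x\|f_n^{(r)}(x)-f^{(r)}(x)\|_q\le Ca_n^{s-r}.$$

*Proof.* Integration by parts and Taylor's formula bound the bias by $Ca_n^{s-r}$. Apply Lemma 4 to $g=K^{(r)}((x-\cdot)/a_n)/\sup|K^{(r)}|$, with $a=2La_n$. The random part then has $L^q$ norm at most

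$$C\big\{\exp(\kappa'\beta_n\sqrt N)/(na_n^{2r+1})\big\}^{1/2}=Ca_n^{s-r}.\qquad∎$$

For the lower bound we need two sequences of signs that mix well, have different means, and are hard to tell apart. In the next lemma $\varphi$ and $\beta$ refer to either sequence.

**Lemma 5.** For $0<\varepsilon\le1/4$ there are an integer $M$ and a constant $C$, depending only on $\varepsilon$, with the following property. Let $d_0,\dots,d_{H-1}$ and $c$ lie in $[0,d]$, where $H\to\infty$ and $d\sqrt H\to0$. Then for large $H$ there are stationary sequences $Y^+$ and $Y^-$ with values $\pm1$ such that:

(a) $EY_0^\pm=\pm ce_H$, where $e_H$ does not depend on $c$ and

$$e_H\ge\tfrac12M^{-H/2}\exp\Big\{(1-\varepsilon)\log M\sum_jd_j\Big\}.$$

(b) The Kullback–Leibler divergence between the two laws of $(Y_1,\dots,Y_k)$ is at most $Cc^2(1+kM^{-H})$.

(c) $\varphi(1)\le Cd\sqrt H$, and $\varphi(k)\le C\exp\{CdH-k/(2M^H)\}$ for all $k$.

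(d) Uniformly in $0\le j\le H$ and $k\ge1$,

$$\beta(k)\le(1+\varepsilon)\Big\{\frac{\log M}{2\pi}\sum_{i\ge j}d_i^2\Big\}^{1/2}+o(d\sqrt H)+C1_{\{j\ge1\}}e^{-k/(2M^j)}.$$

*Proof.* We choose a large truncation level $D$, and then $M\ge3$ large in terms of $D$ and $\varepsilon$.

*Construction.* Give the bonds $(i,i+1)$ independent marks in $\{0,\dots,H\}$, a mark being at least $j$ with probability $M^{-j}$. The bonds with mark at least $j$ cut $\mathbb Z$ into *$j$-blocks*. A $0$-block is one site. A $(j+1)$-block consists of a geometric number $G\ge1$ of $j$-blocks, with $EG=M$.

A $0$-block carries a fair sign. Suppose that the law of a $j$-block, with its marks and signs, has been defined and is invariant under reversal of all its signs. Let $S$ be the sum of its signs, put $\sigma_j^2=ES^2$, and let $\psi_j$ be $S/\sigma_j$ truncated to $[-D,D]$. The law of a $(j+1)$-block is that of $G$ independent $j$-blocks $I_1,\dots,I_G$, multiplied by the factor

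$$1+d_jh_j,\qquad h_j=\sum_{k<l\le\min(G,M^2)}\frac{\psi_j(I_k)\psi_j(I_l)}{l-k}.\tag{13}$$

For large $H$ this factor lies in $[1/2,3/2]$. Given the marks, $\psi_j$ has mean zero. So (13) defines a probability law and leaves the law of the marks unchanged. It also preserves the invariance under reversal of signs.

Finally, multiply the law of each $H$-block by $1\pm c\psi_H$, and let distinct $H$-blocks be independent given the marks. This defines the stationary sequences $Y^\pm$.

*Proof of (a).* Put $\rho_j=E(\psi_jS/\sigma_j)$. Expanding the square gives

$$\sigma_{j+1}^2=\sigma_j^2\Big\{M+2d_j\rho_j^2\,E\sum_{k<l\le\min(G,M^2)}\frac1{l-k}\Big\}.\tag{14}$$

The expectation equals $M\log M+O(M)$. In particular $\sigma_{j+1}^2\ge M\sigma_j^2$.

Since $EG(G-1)\le2M^2$, the fourth moments $\mu_j=E(S/\sigma_j)^4$ satisfy $\mu_{j+1}\le\frac32(\mu_j/M+6)$. Hence $\mu_j\le18$ and $\rho_j\ge1-18/D^2$.

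An $H$-block has mean length $M^H$ and mean sum $\pm c\rho_H\sigma_H$. Thus $e_H=\rho_H\sigma_HM^{-H}$, and (14) gives (a) when $D$ and $M$ are large.

*Proof of (b).* Reveal the marks and all $H$-blocks that meet $[1,k]$. Their expected number is at most $1+kM^{-H}$. Given the marks they are independent, and each contributes at most $Cc^2$.

*Decomposition at a site.* Let $E_i$ be the $i$-block containing site $0$. Then $E_{i+1}$ consists of a list $\mathcal L_i$ of $i$-blocks, followed by $E_i$, followed by a list $\mathcal R_i$.

Let $P_j$ be the law obtained by removing the factors (13) attached to $E_{j+1},\dots,E_H$, and the factor $1\pm c\psi_H$ attached to $E_H$. Under $P_j$, the block $E_j$ and the lists $\mathcal L_i,\mathcal R_i$ for $i\ge j$ are independent. Each list consists of independent $i$-blocks, and has at least $k$ of them with probability $(1-1/M)^k$. Moreover

$$\Pi_j:=\frac{dP}{dP_j}=\big(1\pm c\psi_H(E_H)\big)\prod_{j\le i<H}\big(1+d_ih_i(E_{i+1})\big).$$

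Let $\mathcal U_j$ consist of the left end of $E_j$, the lists $\mathcal L_i$ for $i\ge j$, and the $H$-blocks to the left of $E_H$. Define $\mathcal V_j$ in the same way on the right. Include $Y_0$ in $\mathcal U_0$. Then $\mathcal U_j$ and $\mathcal V_j$ are independent under $P_j$.

*Proof of (c).* Fix $\mathcal U_0$ and work under $P_0$. Then $\log\Pi_0$ is a function of the independent lists $\mathcal R_0,\dots,\mathcal R_{H-1}$.

Replace $\mathcal R_j$ by another list, changing its sum by $\Delta$. The logarithm of the factor with index $j$ changes by at most $Cd$. A factor with index $i>j$, including the final one, is affected only through $\psi_i(E_i)$. Its logarithm therefore changes by at most $Cd\min(1,|\Delta|/\sigma_i)$. Since $\sigma_i^2\ge M^{i-j}\sigma_j^2$, the total change is at most

$$Cd\{1+\log(1+|\Delta|/\sigma_j)\}.$$

Hence the $j$-th martingale increment $\Delta_j$ of $\log\Pi_0$ satisfies

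$$|\Delta_j|\le Cd\zeta_j,\qquad\zeta_j=1+\log(1+|S(\mathcal R_j)|/\sigma_j),\qquad E_0e^{\zeta_j}\le C.$$

For small $d$, the conditional mean of $e^{2\Delta_j}$ is then at most $1+Cd^2$. By Jensen's inequality, $\Pi_0/E_0(\Pi_0\mid\mathcal U_0)$ has conditional second moment at most $e^{Cd^2H}$.

This ratio is the density of the conditional law of $\mathcal V_0$ under $P$ with respect to its law under $P_0$. These two laws are therefore within $Cd\sqrt H$ in total variation, whatever the value of $\mathcal U_0$. This proves the first bound.

For the second bound, note that $|\log\Pi_0|\le CdH$. Given $\mathcal U_0$, the block $E_H$ therefore ends before $k/2$, except with probability $C\exp\{CdH-k/(2M^H)\}$. It is followed by fresh $H$-blocks. Two sequences of fresh blocks started before $k/2$ can be given the same marks after $k/2$, and the same signs after the next mark $H$. That mark comes before $k$, except with probability $Ce^{-k/(2M^H)}$.

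*Proof of (d).* Place site $0$ in the middle of the gap. If $j\ge1$, the block $E_j$ lies inside the gap, except with probability $Ce^{-k/(2M^j)}$. When it does, the past is a function of $\mathcal U_j$ and the future is a function of $\mathcal V_j$. For $j=0$ and $k=1$ this always holds. It therefore suffices to bound the distance between the law of $(\mathcal U_j,\mathcal V_j)$ under $P$ and the product of its marginals.

Work under $P_j$, with all sums over $j\le i<H$. The $h_i=h_i(E_{i+1})$ are bounded martingale differences. So $\prod(1+d_ih_i)-1-\sum d_ih_i$ has $L^2$ norm at most $Cd^2H$, and

$$\Big\|\Pi_j-1-\sum d_ih_i\Big\|_1\le Cd^2H+Cc=o(d\sqrt H).$$

Write

$$h_i=h_i^{LL}+h_i^{RR}+h_i^{LR}+h_i^0.$$

The first three terms are the sums in (13), without the restriction $l\le M^2$, over pairs inside $\mathcal L_i$, inside $\mathcal R_i$, and across the two lists. The term $h_i^0$ contains the pairs involving $E_i$ and the correction for the restriction. Each of the four sequences consists of martingale differences.

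Given $E_i$ and the lengths of the lists, distinct pairs are orthogonal. Since $E\psi_i^2\le1$ for the blocks in the lists,

$$E(h_i^{LR})^2\le\sum_{k,l\ge1}\frac{(1-1/M)^{k+l}}{(k+l)^2}\le\log M.$$

Let $G'$ be the number of $i$-blocks in $E_{i+1}$. Then $E(G';G'>M^2)\le EG'^2/M^2\le6$, so $E(h_i^0)^2\le C_0^2D^2$ with an absolute constant $C_0$.

Put $U=\sum d_ih_i^{LL}$, $V=\sum d_ih_i^{RR}$ and $Z=\sum d_ih_i^{LR}$. The density of $(\mathcal U_j,\mathcal V_j)$ under $P$ equals $1+U+V+Z$, up to an $L^1$ error of at most

$$\varrho=C_0D\Big(\sum d_i^2\Big)^{1/2}+o(d\sqrt H).$$

Here $U$ is a centred function of $\mathcal U_j$, and $V$ is a centred function of $\mathcal V_j$. The variable $Z$ has mean zero given either $\mathcal U_j$ or $\mathcal V_j$. The marginal densities are therefore $1+U$ and $1+V$, each up to an error $\varrho$. Also $\|UV\|_1\le Cd^2H$. The required distance is thus at most

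$$\tfrac12E|Z|+2\varrho+o(d\sqrt H).$$

The terms of $Z$ are independent and centred, with third absolute moments at most $Cd^3$. Apply Lindeberg's replacement argument to $|x|$, smoothed at scale $dH^{1/3}$. It gives

$$E|Z|\le\sqrt{2/\pi}\,\|Z\|_2+CdH^{1/3}\le\Big\{\frac{2\log M}\pi\sum d_i^2\Big\}^{1/2}+o(d\sqrt H).$$

Taking $M$ so large that $2C_0D\le\varepsilon\{\log M/(2\pi)\}^{1/2}$ proves (d). ∎

**Theorem 2.** Assume (i)–(iii), and let $0\le r<s$ be an integer. There is a $\kappa'>0$, depending only on $p$ and $s$, such that with $a_n$ given by (12),

$$\liminf_{n\to\infty}a_n^{-(s-r)}\inf_{T_n}\sup_{\mathcal P}E|T_n-f^{(r)}(0)|>0.$$

The infimum is over all estimates based on $X_1,\dots,X_n$. If $\beta_m/\varphi_m\to0$, the conclusion holds for every $0<\kappa'<\kappa$.

*Proof.* Let $0<\varepsilon\le1/4$ and $0<\vartheta\le1/(1+2\varepsilon)$. Put $\kappa'=(1-2\varepsilon)\vartheta\kappa$, $a=a_n$ and $\nu=f_0(0)a$. Fix a smooth function $u$ vanishing outside $[-1,1]$, with $|u|\le1/2$, $\int u=0$ and $u^{(r)}(0)\ne0$.

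Let $Y$ be a stationary sequence of signs. Select each time independently with probability $\nu$, and assign the terms of $Y$ to the selected times in order. At a selected time with sign $y$, draw $X_j$ from the density

$$a^{-1}\{\tfrac12+yu(x/a)\}1_{[-a,a]}(x).$$

At the other times draw it from $\{f_0-\nu(2a)^{-1}1_{[-a,a]}\}/(1-\nu)$, which is a density for large $n$. All these draws are conditionally independent.

The sequence $X$ is stationary. If $EY_0=\pm\delta a^s$, its marginal density is

$$f_\pm(x)=f_0(x)\pm\delta f_0(0)a^su(x/a),\tag{15}$$

which belongs to $\mathcal F$ for small fixed $\delta$. Let $k_m$ be the number of selected times in $[1,m-1]$. Conditioning on it gives

$$\varphi_X(m)\le E\varphi_Y(1+k_m),\qquad\beta_X(m)\le E\beta_Y(1+k_m).\tag{16}$$

Suppose first that $\beta_n\sqrt N<1$. Take independent signs. Then $X$ is an independent sequence, and the divergence between the two samples is at most $Cn\nu\delta^2a^{2s}\le C\delta^2$.

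Now suppose that $\beta_n\sqrt N\ge1$. Let $H$ be the largest integer with $M^H\le n\nu/N^3$. Extend $y_0$ to the left of $\tau$ by its value there, and put

$$x_j=\frac{\log(M^j/\nu)}N,\qquad d_j=\vartheta\sqrt{2\pi}\,\frac{\beta_n}{\sqrt N}\,y_0(x_j),\qquad d=\max_jd_j.$$

Then $x_0\to\tau$, $x_H\to1$, and $d\sqrt H\le C\vartheta\beta_n\to0$. Riemann sums and (4) give

$$\log M\sum_jd_j=\big(\tfrac12\vartheta\kappa+o(1)\big)\beta_n\sqrt N,\qquad\frac{\log M}{2\pi}\sum_{i\ge j}d_i^2\le\vartheta^2\beta_n^2\big(x_j^{-2p}+o(1)\big),\tag{17}$$

the second uniformly in $j$.

Take $Y^\pm$ from Lemma 5 with $c=\delta a^s/e_H$. By part (a) of that lemma, (12) and (17),

$$c\le2\delta\{M^H/(na)\}^{1/2}\le CN^{-3/2}\le d$$

for large $n$. By part (b), the divergence between the two samples is at most $Cc^2(1+n\nu M^{-H})\le C\delta^2$.

We check that both processes belong to $\mathcal P$. For $m\le n$, let $j$ be the largest positive integer with $M^j\le m\nu/N^3$, or $j=0$ if there is none. If $j\ge1$, then $k_m\ge m\nu/3$ except with probability $e^{-c'N^3}$. Lemma 5(d), (16) and (17) give

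$$\beta_X(m)\le\{(1+\varepsilon)\vartheta x_j^{-p}+o(1)\}\beta_n.$$

On the other hand $\log m/N\le x_j+o(1)$. So $\beta_m\ge(x_j^{-p}-o(1))\beta_n$, by monotonicity and (2). Since $(1+\varepsilon)\vartheta<1$, we obtain $\beta_X(m)\le\beta_m$ for all $m\le n$ when $n$ is large.

By Lemma 5(c), $\varphi_X(m)\le C\vartheta\beta_n$, where $C$ depends only on $\varepsilon$, $p$ and $s$. For $m\le n$ this is at most $\varphi_n\le\varphi_m$ in each of the following cases:

- $\varepsilon=1/4$, and $\vartheta$ is a small constant depending on $p$ and $s$;
- $\beta_n/\varphi_n\to0$, $\varepsilon$ is arbitrary, $\vartheta=1/(1+2\varepsilon)$, and $n$ is large.

In the second case $\kappa'\to\kappa$ as $\varepsilon\to0$.

For $m>n$, the second bound of Lemma 5(c), (16) and the binomial tail bound give

$$\varphi_X(m)\le Cn\exp(-c'N^3m/n)\le1/m\le\beta_m$$

for large $n$; the last step uses (ii). This verifies both mixing constraints for $m>n$.

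Finally, choose $\delta$ so small that the divergence is at most $1/2$. By Pinsker's inequality the two samples are within $1/2$ in total variation. By (15), $|f_+^{(r)}(0)-f_-^{(r)}(0)|$ is a fixed positive multiple of $a^{s-r}$. Le Cam's two-point argument completes the proof. ∎

## 3. Estimation of the Mode

Let $s>2$, and fix $\gamma>0$ so small that $f_0(0)-f_0(x)\ge2\gamma x^2$ on $[-1,1]$. Let $\mathcal P_\gamma$ consist of the sequences in $\mathcal P$ whose density has a mode $\theta$ satisfying

$$f(\theta)-f(x)\ge\gamma(x-\theta)^2,\qquad|x|\le1.\tag{18}$$

The sample mode $\theta_n$ is the smallest maximizer of $f_n$ on $[-1,1]$.

**Theorem 3.** Assume (i)–(iii) and $s>2$, and let $a_n$ be given by (12).

(a) For every $\kappa'>\kappa$,

$$\sup_{\mathcal P_\gamma}E|\theta_n-\theta|=O(a_n^{s-1}).$$

(b) For some $\kappa'>0$ depending only on $p$ and $s$,

$$\liminf_{n\to\infty}a_n^{-(s-1)}\inf_{T_n}\sup_{\mathcal P_\gamma}E|T_n-\theta|>0.$$

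If $\beta_m/\varphi_m\to0$, this holds for every $0<\kappa'<\kappa$.

*Proof.* (a) Since $f(\theta)\ge1/2$, $f(\pm1)=0$ and $|f'|\le L$, the mode is bounded away from $\pm1$. Thus $f'(\theta)=0$, and $f''(\theta)\le-2\gamma$ by (18). There is therefore an $\eta>0$, uniform over the class, such that $f''\le-\gamma$ on $[\theta-\eta,\theta+\eta]\subset(-1,1)$. Consider the event

$$\sup_{|x|\le1}|f_n-f|<\gamma\eta^2/2,\qquad\sup_{|x|\le1}|f_n''-f''|\le\gamma/2.\tag{19}$$

The functions $f_n$ and $f_n''$ have Lipschitz constants at most $Ca_n^{-4}$, while $f$ and $f''$ are equicontinuous over the class. So it is enough to verify (19), with halved bounds, on a grid of mesh $a_n^5$. By Theorem 1 and Markov's inequality, (19) fails with probability at most $C_qa_n^{q(s-2)-5}$. For large $q$ this is $O(1/n)$.

On the event (19), inequality (18) gives $|\theta_n-\theta|<\eta$. Hence $f_n'(\theta_n)=0$, and $f_n''\le-\gamma/2$ between $\theta_n$ and $\theta$. It follows that

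$$|\theta_n-\theta|\le\frac2\gamma|f_n'(\theta)-f'(\theta)|.$$

Since $|\theta_n-\theta|\le2$ always, Theorem 1 with $r=1$ proves (a).

(b) Use the two processes from the proof of Theorem 2, with $r=1$. Because $s>2$, the densities (15) converge to $f_0$ uniformly, together with their first two derivatives. Since $f_0''(0)\le-4\gamma$, we have $f_\pm''\le-2\gamma$ on a fixed neighbourhood of $0$ for large $n$, and the modes $\theta_\pm$ tend to $0$.

Condition (18) holds on that neighbourhood by concavity, and outside it by uniform convergence. So both processes belong to $\mathcal P_\gamma$. Moreover,

$$f_\pm'(0)=\pm\delta f_0(0)u'(0)a_n^{s-1},\qquad|f_\pm''|\le L.$$

The two modes therefore lie on opposite sides of $0$, each at distance at least a fixed multiple of $a_n^{s-1}$. The two-point argument gives (b). ∎

**Remark 1.** Let $R_n$ be the minimax risk for $f^{(r)}(0)$ over $\mathcal P$, or for the mode over $\mathcal P_\gamma$ with $r=1$ and $s>2$. Write

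$$R_n=(e^{\Lambda_n}/n)^{(s-r)/(2s+1)}.$$

Under (i)–(iii), Theorems 1–3 show that $\Lambda_n$ is bounded if and only if $\beta_n\sqrt{\log n}$ is bounded. If $\beta_m=o(\varphi_m)$ and $\beta_n\sqrt{\log n}\to\infty$, they give

$$\Lambda_n\sim\sqrt{8\pi}\,J\,\beta_n\sqrt{\log n}.$$

For example, let $\beta_m\sim b\log\log m/\sqrt{\log m}$ with $b>0$, and let $\beta_m=o(\varphi_m)$. Then $p=1/2$, and for $s>2$ formula (3) gives $J=1+\log(s+\frac12)$. The minimax risk for the mode is then

$$\Big\{n^{-1}(\log n)^{\,b\sqrt{8\pi}\,[1+\log(s+1/2)]+o(1)}\Big\}^{(s-1)/(2s+1)}.$$

**Remark 2.** When $\beta_m=\varphi_m$, the exact constant in $\Lambda_n$ remains open. The bandwidth (12) depends on $s$ and on the sequence $\beta_m$, and we do not treat adaptation to them.

## References

1. Abdulal, K.I. (1986). Estimation of the Derivatives of Probability Function and Mode for Uniform Mixing Process. Technical Report 087, King Fahd University of Petroleum and Minerals.
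2. Bhattacharya, P.K. (1967). Estimation of a Probability Density Function and Its Derivatives. Sankhyā A, 29, pp. 373–382.
3. Billingsley, P. (1968). Convergence of Probability Measures. Wiley, New York.
4. Bingham, N.H., C.M. Goldie and J.L. Teugels (1987). Regular Variation. Cambridge University Press.
5. Bradley, R.C. (1983). Asymptotic Normality of Some Kernel-Type Estimators of Probability Density. Statist. Probab. Lett., 1, pp. 295–300.
6. Bradley, R.C. (2007). Introduction to Strong Mixing Conditions, Vols. 1–3. Kendrick Press.
7. Has'minskii, R.Z. (1979). Lower Bound for the Risks of Nonparametric Estimates of the Mode. In Contributions to Statistics, Reidel, pp. 91–97.
8. Ibragimov, I.A. (1975). A Note on the Central Limit Theorem for Dependent Random Variables. Theory Probab. Appl., 20, pp. 135–141.
9. Ibragimov, I.A. and Y.A. Rozanov (1978). Gaussian Random Processes. Springer, New York.
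10. Matsui, M. (2026). Can We Further Improve the Central Limit Theorem for Stationary ρ-Mixing Sequences? arXiv:2609.04638.
11. Parzen, E. (1962). On Estimation of a Probability Density Function and Mode. Ann. Math. Statist., 33, pp. 1065–1076.
12. Peligrad, M. (1985). An Invariance Principle for φ-Mixing Sequences. Ann. Probab., 13, pp. 1304–1313.
13. Peligrad, M. (1992). Properties of Uniform Consistency of the Kernel Estimators of Density and of Regression Functions under Dependence Assumptions. Stochastics Stochastics Rep., 40, pp. 147–168.
14. Ragache, N. and O. Wintenberger (2006). Convergence Rates for Density Estimators of Weakly Dependent Time Series. arXiv:math/0603254.
15. Stone, C.J. (1980). Optimal Rates of Convergence for Nonparametric Estimators. Ann. Statist., 8, pp. 1348–1360.
16. Tsybakov, A.B. (1990). Recursive Estimation of the Mode of a Multivariate Distribution. Problems Inform. Transmission, 26, pp. 31–37.
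17. Viennet, G. (1997). Inequalities for Absolutely Regular Sequences: Application to Density Estimation. Probab. Theory Related Fields, 107, pp. 467–492.
18. Zhao, Y. and Z. Lin (2013). Limit Theorems for Kernel Density Estimators under Dependent Samples. arXiv:1305.5882.
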